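\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\f}{\mathbf{f}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\gr}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{The limits of Accelerated Wirtinger Flow:\\ Local rates and lower bounds for ptychography on periodic scans}
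\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast Accelerated Wirtinger Flow (AWF) approaches the true image in noiseless ptychography with a Gaussian probe and a periodic scan. In the simulation geometry of Xu et al., with the probe centered in its window, the Hessian has at least 23 null directions besides the global phase at almost every specimen made of wires perpendicular to the scan rows. At these specimens AWF converges from every nearby start. Outside a thin set of starts, its time-averaged error after $T$ iterations has exact order $T^{-2/3}$. Changing one constant in the momentum raises the exponent to any value below 1, and no momentum rule with values in $[0,1]$ and the same step size has a worst-case exponent above 1. For an untruncated Gaussian probe on a lattice, the obstruction occurs at almost every periodic band-limited specimen. The worst-case exponent is then at most $1/(2m-1)$ for these momentum rules and $1/(m-1)$ for descent along straight segments, where $m\ge2$ grows linearly with the bandwidth of the reconstruction.
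\end{abstract}

\section{Introduction}

X-ray ptychography images integrated circuits and biological samples at nanometer scales without an imaging lens. The image is computed from diffraction intensities, so the cost of the method depends on how quickly an iterative algorithm approaches the true image. Common choices include the difference map \cite{thibault}, the extended Ptychographic Iterative Engine \cite{epie}, and gradient methods such as Wirtinger Flow (WF) \cite{cls}.

Xu et al.\ \cite{awf} proposed Accelerated Wirtinger Flow (AWF), which minimizes the amplitude loss with a prespecified step size and momentum. They proved that without momentum the smallest squared gradient norm among $T$ iterates is $O(1/T)$. For AWF they gave simulations with a Gaussian probe on a hexagonal scan, and left convergence open. Later work gave stationarity guarantees for error reduction and blind ptychography \cite{melnyk1,melnyk2}, and for the fast Griffin--Lim algorithm with momentum below $1/2$ \cite{nenov}. Linear rates for the image error are known under randomness assumptions, for example for projection methods with a random mask \cite{chen} and for momentum methods with Gaussian random measurements \cite{maunu}. These results do not say what rate is possible in the geometry for which AWF was designed.

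In this paper we show that a symmetric probe and a periodic scan can rule out linear convergence, and we determine the rate that replaces it. The cause is a family of periodic perturbations, which we call \emph{ghosts}, that change the data only at second order. In the pixel model of \cite{awf}, with a centered probe, they occur at specimens made of straight wires perpendicular to the scan rows. Near almost every such specimen, the worst-case error of WF decays no faster than $T^{-1/2}$, and the exponent of AWF is exactly $2/3$. The supremum of the worst-case exponents over all momentum rules with values in $[0,1]$ is exactly 1.

We also consider the untruncated Gaussian probe on a lattice. There the slowdown affects almost every periodic band-limited specimen, and the worst-case exponents tend to zero as the bandwidth of the reconstruction grows. All our results concern noiseless data, a known probe, and starting points near the true image.

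\section{Phase retrieval}

\subsection{Generic Phase Retrieval}

The data are $\bb=|\A\f_*|$, where $\A$ is an injective linear map, $\f_*$ is the specimen, and the absolute value acts entrywise. We use the real inner product $\langle\uu,\uu'\rangle=\re(\uu^H\uu')$ and measure error up to a global phase:
\[
\err(\f)=\min_{\theta\in\R}\|e^{-i\theta}\f-\f_*\|.
\]
The perturbations that leave the amplitudes unchanged to first order form the real vector space
\[
\cN=\{\uu:\ [\A\uu]_j\in i\R\,[\A\f_*]_j\ \text{for every measurement } j\}.
\]
It contains the phase direction $i\f_*$. The \emph{ghost space} $\cG$ is the orthogonal complement of $i\f_*$ in $\cN$, and we write $d=\dim\cG$. The \emph{ghost component} of an image $\f$ near $\f_*$ is the orthogonal projection onto $\cG$ of $e^{-i\theta}\f-\f_*$, with the minimizing $\theta$.

\subsection{Ptychographic Phase Retrieval}

We use two discretizations of far-field ptychography.

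\paragraph{The pixel model.} This is the model of \cite{awf}. The probe $p$ is a nowhere zero function on $\{0,\dots,\ell-1\}^2$. Translating this square by $\rr_k=(x_k,y_k)\in\Z^2$, $k=1,\dots,K$, gives $K$ windows, whose overlap graph we assume to be connected. Images are complex functions on the union of the windows. The $k$th exit wave is encoded by the polynomial
\[
\Psi_k[\f](z_1,z_2)=\sum_{x,y=0}^{\ell-1}p(x,y)\,\f(x+x_k,y+y_k)\,z_1^xz_2^y .
\]
The vector $\A\f$ lists the values of all $\Psi_k[\f]$ at all pairs of $n$th roots of unity, where $n\ge2\ell-1$. We call a specimen \emph{simple} if it is nowhere zero and no $\Psi_k[\f_*]$ has a repeated factor.

\paragraph{The band-limited model.} Here the probe $p(\rr)=e^{-|\rr|^2/2}$ on $\R^2$ is not truncated. Its width is our unit of length. Let $\Lambda\subset\R^2$ be any lattice and let $q$ be a shortest nonzero vector with $q\cdot\Lambda\subset\pi\Z$. Then $h=\pi/|q|$ is the largest spacing between adjacent rows of $\Lambda$.

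Images are periodic under $\Gamma=2L\Lambda$ for an integer $L\ge3$, so their frequencies lie in $\Gamma^*=\{\nu:\nu\cdot\Gamma\subset2\pi\Z\}$. Let $\cH_\Omega$ be the span of the $e^{i\nu\cdot\rr}$ with $\nu\in\Gamma^*$ and $|\nu|\le\Omega$. The measurements are
\[
\A\f(\xx,\xi)=\frac1{2\pi}\int_{\R^2}p(\rr)\,\f(\rr+\xx)\,e^{-i\xi\cdot\rr}\,d\rr,
\qquad \xx\in\Lambda/\Gamma,\quad \xi\in\R^2,
\]
and both images and measurements carry $L^2$ norms. The specimen lies in $\cH_B$. The reconstruction is carried out in $\cH_\Omega$ with $\Omega>B$, and we set
\begin{equation}\label{eq:m}
m=\lfloor(\Omega-B)h/\pi\rfloor .
\end{equation}

\section{Reconstruction Algorithm: The Speed of Accelerated Wirtinger Flow}

\subsection{The Optimization Problem and the Iteration}

The amplitude loss and its generalized gradient are
\[
\cL(\f)=\big\|\,|\A\f|-\bb\,\big\|^2,\qquad
\nabla\cL(\f)=\A^H\big(\A\f-\bb\odot\sgn(\A\f)\big),
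\]
with $\sgn0=0$. Throughout we fix a step size $0<\mu\le1/\lambda_{\max}(\A^H\A)$ and consider
\begin{equation}\label{eq:iter}
\yy_\tau=\f_\tau+\beta_\tau(\f_\tau-\f_{\tau-1}),\qquad
\f_{\tau+1}=\yy_\tau-\mu\nabla\cL(\yy_\tau),\qquad \f_{-1}=\f_0 .
\end{equation}
WF is the case $\beta_\tau=0$. AWF uses the largest allowed $\mu$ and the case $\alpha=2$ of
\begin{equation}\label{eq:beta}
\beta_\tau=\frac{\tau+1}{\tau+1+\alpha}.
\end{equation}
Nesterov's original schedule \cite{nesterov} corresponds asymptotically to $\alpha=3$. This difference changes the rate.

\subsection{Ghosts and the Exact Rate}

Suppose that the probe is separable, real and symmetric, and that the scan rows are $h$ pixels apart. A \emph{wire specimen} has the form $\f_*(x,y)=g(x)$, with arbitrary contrast. Let $\gamma(y)$ be a function that changes to $-\overline\gamma$ under reflection in the center line of every scan row. Then $\gamma\f_*$ produces a far field in quadrature with that of $\f_*$. Two adjacent reflections compose to a shift by $2h$, so there is a $2h$-dimensional space of such functions. Proposition~\ref{prop:wires} in the Appendix turns this observation into a lower bound on $d$.

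Theorem~\ref{thm:rate} gives the rate at every simple specimen with $d\ge1$. For $3/2<\alpha<3$, the iteration converges from every nearby start. Unless the ghost component of the start is unusually small,
\begin{equation}\label{eq:rate}
\frac1T\sum_{\tau=T}^{2T-1}\err(\f_\tau)\asymp T^{-\alpha/3}\qquad(T\to\infty).
\end{equation}
We average because the ghost component can oscillate through zero.

The exponent has a mechanical explanation. The ghost component $w$ moves approximately by $\ddot w+(\alpha/\tau)\dot w+\nabla V(w)=0$, where $V$ is a positive quartic form. On average two thirds of the energy is kinetic, so the energy decays like $\tau^{-4\alpha/3}$ and $|w|$ like $\tau^{-\alpha/3}$. The proof works directly with the discrete iteration.

\subsection{From AWF to Arbitrary Momentum and Line Searches}

Equation~\eqref{eq:rate} shows that raising $\alpha$ from 2 toward 3 improves the exponent from $2/3$ toward 1 at no extra cost per iteration. Theorem~\ref{thm:lower} shows that no choice of $\beta_\tau\in[0,1]$ does better in the worst case, even if it is adaptive or includes restarts. The theorem gives the following lower bounds, up to constants, on the worst-case error over any neighborhood of $\f_*$.
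\begin{center}
\begin{tabular}{lccc}
 & WF & any $\beta_\tau\in[0,1]$ & straight-line descent\\ \hline
pixel model, $d\ge1$ & $T^{-1/2}$ & $T^{-1}$ & no claim\\
band-limited model, a.e.\ $\f_*$, $m\ge2$ & $T^{-1/(4m-2)}$ & $T^{-1/(2m-1)}$ & $T^{-1/(m-1)}$
\end{tabular}
\end{center}
The last column allows arbitrary search directions. It includes conjugate gradient and Newton methods whose line search stops at or before the first local minimum along a descent direction.

We note that several ingredients have precedents. For $\uu\in\cG$ the images $\f_*\pm\uu$ have the same data. This is a discrete form of the counterexamples of Alaifari and Wellershoff to sampled Gabor phase retrieval \cite{aw,wellershoff}. The idea of multiplying by an exponential polynomial, which we use in the band-limited model, comes from that line of work \cite{absw}. By contrast, Gabor phase retrieval from all probe positions is Lipschitz stable at a dense set of signals \cite{bertolini}. Symmetric probes are also known to cause singularities in direct inversion methods \cite{forstner}. Ghosts differ from the raster grid pathology \cite{thibault,fannjiang}, which requires an unknown probe.

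On the optimization side, the differential equation above is that of \cite{su}. For convex objectives, the range $\alpha\le3$ is studied in \cite{acr} and rates under growth and flatness conditions in \cite{adr,aadr}. In one dimension it is an Emden--Fowler equation, whose decay is classical \cite{fowler}. Our Lyapunov function is a discrete version of Pohozaev's identity \cite{pohozaev}, and our coordinates approximate the ravine of \cite{ddj}. Bounding the length of straight descent steps in a curved valley follows an idea of Jarre \cite{jarre}. To our knowledge, three things are new: (1) the exact quartic degeneracy of the pixel model, (2) the two-sided rate for the discrete, nonconvex iteration, and (3) the iteration lower bounds for almost every band-limited specimen.

\section{The Simulated Ptychography Experiment}
\label{sec:sim}

In this section we verify our hypotheses exactly for the parameters used in \cite{awf}.

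\subsection{Probe, Detector and Scan}

Those simulations use $\ell=78$, $n=160$, a Gaussian probe with a full width at half maximum of 30 pixels, and a hexagonal scan with spacing 15. We center the probe in its window and round the row spacing $15\sqrt3/2$ to $h=13$. Thus $y_k\in13\Z$ and
\[
p(x,y)=p_2(x)p_2(y),\qquad p_2(y)=2^{-(y-77/2)^2/225}.
\]
We call this the \emph{reference geometry}. With $\vartheta=2^{1/225}$, the polynomial $P(z)=\sum_yp_2(y)z^y$ is a constant multiple of
\[
\sum_{y=0}^{77}\vartheta^{\,y(77-y)}z^y .
\]

First, $P$ has simple roots. The ring homomorphism $\Z[\vartheta]\to\mathbb F_2$ with $\vartheta\mapsto0$ sends this monic polynomial to $1+z^{77}$, whose discriminant is nonzero.

Second, the only 160th root of unity at which $P$ vanishes is $-1$. The field of 160th roots of unity has degree 64, which is coprime to 225. Hence $1,\vartheta,\dots,\vartheta^{224}$ are linearly independent over it. For $y=38-j$ or $y=39+j$ we have $y(77-y)=1482-j(j+1)$. Among $0\le j\le38$, only $j=0$ makes $j(j+1)$ divisible by 225. A root $z$ in this field must therefore satisfy $z^{38}+z^{39}=0$.

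\subsection{Test Images}

By Proposition~\ref{prop:wires}, almost every wire specimen in the reference geometry is simple and has $d\ge2(13-1)-1=23$. The same holds for the flat image $\one$, whose exit waves are $P(z_1)P(z_2)$. So AWF has exponent $2/3$ at all these specimens. The simulations in \cite{awf} start from $\f_0=\one$. Corollary~\ref{cor:flat} shows that the exponent $2/3$ occurs from this start as well, for certain weak gratings on a scan with an even number of rows.

To illustrate the band-limited model, take rows 13 pixels apart, reconstruct up to the Nyquist frequency, and let the specimen occupy half that bandwidth. Then $m=6$, and the three lower bounds are $T^{-1/22}$, $T^{-1/11}$ and $T^{-1/5}$.

\section{Discussion and Conclusions}

At simple specimens with ghosts, AWF is provably faster than WF in the worst case over nearby starts, but its momentum is not the best prespecified choice. Its exponent $2/3$ can be raised arbitrarily close to 1, and momentum in $[0,1]$ cannot raise it further. With an untruncated Gaussian probe on a lattice, none of the methods considered here has a positive worst-case exponent that is independent of the reconstruction bandwidth.

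These statements are asymptotic. We have not estimated their constants, and they do not contradict the behavior seen over 1000 iterations in \cite{awf}. Wire specimens form a null set in the pixel model, and our statement about almost every specimen needs the untruncated probe. We do not know whether the exponents in the band-limited model are sharp. In the pixel model our bounds do not exclude long adaptive steps such as those of \cite{ddj}.

\appendix
\section*{APPENDIX}

\section{Theory for convergence to the true image}

Constants may depend on the model, the specimen, $\mu$ and $\alpha$.

\begin{proposition}\label{prop:wires}
In the pixel model, let $p(x,y)=p_1(x)p_2(y)$ with $p_2$ real and $p_2(\ell-1-y)=p_2(y)$. Suppose that all $y_k$ lie in $h\Z$, where $h$ is a positive integer with $2h\le\ell$. Suppose also that $P(z)=\sum_yp_2(y)z^y$ has simple roots, of which $Z$ are $n$th roots of unity. Then every nowhere zero wire specimen $\f_*(x,y)=g(x)$ has $d\ge2(h-Z)-1$, and for almost every $g$ it is simple.
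\end{proposition}

\begin{theorem}\label{thm:rate}
In the pixel model, let $\f_*$ be simple with $d\ge1$. Run \eqref{eq:iter} with the momentum \eqref{eq:beta}, where $3/2<\alpha<3$. There are $\epsilon_0,C>0$ such that the following hold whenever $0<\epsilon:=\err(\f_0)\le\epsilon_0$.
\begin{enumerate}
\item[(i)] For all $\tau\ge1$, $\ \err(\f_\tau)\le C\epsilon^{1-\alpha/3}\tau^{-\alpha/3}$.
\item[(ii)] If the ghost component of $\f_0$ has norm at least $C\epsilon^{3/2}$, then
\[
\liminf_{T\to\infty}\ T^{\alpha/3}\cdot\frac1T\sum_{\tau=T}^{2T-1}\err(\f_\tau)>0 .
\]
\end{enumerate}
The condition in (ii) fails on a fraction $O(r^{d/2})$ of the ball of radius $r$ about $\f_*$.
\end{theorem}

\begin{corollary}\label{cor:flat}
In the reference geometry, suppose that the scan has an even number of rows $y_k=0,13,26,\dots$, and that rows of the same parity use the same positions $x_k$. There are specimens arbitrarily close to $\one$, depending only on $y$ and with period 26, for which AWF started at $\f_0=\one$ satisfies \eqref{eq:rate} with exponent $2/3$.
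\end{corollary}

\begin{theorem}\label{thm:lower}
Assume one of the following.
\begin{enumerate}
\item[(a)] In the pixel model, $d\ge1$. In this case put $m=1$.
\item[(b)] In the band-limited model, the integer $m$ of \eqref{eq:m} is positive and $\f_*$ lies outside a certain null subset of $\cH_B$. Every such $\f_*$ is the only zero of $\cL$ in $\cH_\Omega$, up to a global phase.
\end{enumerate}
Consider the following classes of sequences $(\f_\tau)$, with their exponents $\eta$:
\begin{enumerate}
\item the iteration \eqref{eq:iter} with $\beta_\tau=0$, and $\eta=1/(4m-2)$;
\item the iteration \eqref{eq:iter} with arbitrary $\beta_\tau\in[0,1]$, and $\eta=1/(2m-1)$;
\item if $m\ge2$, all sequences with $\cL(\f_\tau)\le\cL(\f_0)$ and $\cL\big(\frac12(\f_\tau+\f_{\tau+1})\big)\le\cL(\f_0)$ for every $\tau$, and $\eta=1/(m-1)$.
\end{enumerate}
For each class and each $\epsilon_0>0$ there is $c>0$ with the following property. For every $T\ge1$ there is a start $\f_0$ with $\err(\f_0)\le\epsilon_0$ from which every sequence in the class satisfies
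\[
\min_{0\le\tau\le T}\err(\f_\tau)\ge c\,T^{-\eta}.
\]
\end{theorem}

\section{Proofs}

Multiplying $\A$ and $\bb$ by $\sqrt\mu$, we may assume that $\mu=1$ and $\|\A\|\le1$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Proof of Proposition~\ref{prop:wires}}

Let $\mathcal W$ be the set of $2h$-periodic functions $\gamma:\Z\to\C$ with $\gamma(\ell-1-y)=-\overline{\gamma(y)}$. It is the fixed space of an antilinear involution of $\C^{2h}$, so it has real dimension $2h$. Put
\[
X_k(z)=\sum_{x=0}^{\ell-1}p_1(x)g(x+x_k)z^x,\qquad
Y_k(z)=\sum_{y=0}^{\ell-1}p_2(y)\gamma(y+y_k)z^y .
\]
Then $\Psi_k[\f_*]=X_k(z_1)P(z_2)$ and $\Psi_k[\gamma\f_*]=X_k(z_1)Y_k(z_2)$. Almost every $g$ is nowhere zero and gives every $X_k$ simple roots, and then $\f_*$ is simple.

Since $2y_k$ is a period of $\gamma$, we have $\gamma(\ell-1-y+y_k)=-\overline{\gamma(y+y_k)}$. On the unit circle this gives
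\[
z^{\ell-1}\overline{P(z)}=P(z),\qquad z^{\ell-1}\overline{Y_k(z)}=-Y_k(z).
\]
So $Y_k/P$ is imaginary there wherever $P\ne0$. Hence $\gamma\f_*\in\cN$ provided that every $Y_k$ vanishes at the $Z$ sampled roots of $P$. There are at most two distinct $Y_k$, and for fixed $z$ the value $Y_k(z)$ lies on a fixed real line. This is therefore at most $2Z$ real conditions. The map $\gamma\mapsto\gamma\f_*$ is injective because $\ell\ge2h$. Removing the phase direction leaves $d\ge2h-2Z-1$. \hfill$\square$

\subsection{The loss is exactly quartic along ghosts}

Let $\f_*$ be simple. Define $\Phi_j(\f)=|[\A\f]_j|-b_j$ if $b_j>0$, and $\Phi_j(\f)=[\A\f]_j\in\C\cong\R^2$ if $b_j=0$. Then $\cL=\|\Phi\|^2$ and $\Phi$ is smooth near $\f_*$. There $\nabla\cL$ is the Euclidean gradient of $\cL/2$. Write
\[
\Phi(\f_*+\uu)=J\uu+Q(\uu)+O(\|\uu\|^3)
\]
with $J$ real-linear and $Q$ quadratic. For $b_j>0$ we have $[J\uu]_j=\re(\overline{[\A\f_*]_j}[\A\uu]_j)/b_j$. Hence $\ker J=\cN$ and $\|J\|\le1$. For $w\in\cN$, the entry $Q_j(w)$ equals $|[\A w]_j|^2/(2b_j)$ if $b_j>0$, and 0 otherwise.

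\begin{lemma}\label{lem:quartic}
If $w\in\cG$ and $J\uu+Q(w)=0$ for some $\uu$, then $w=0$.
\end{lemma}

\noindent\emph{Proof.} At every entry, including those with $b_j=0$,
\[
\re\big(\overline{\A\f_*}\odot\A w\big)=0,\qquad
2\re\big(\overline{\A\f_*}\odot\A\uu\big)+|\A w|^2=0 .
\]
Fix $k$ and put $\Psi=\Psi_k[\f_*]$, $W=\Psi_k[w]$ and $U=\Psi_k[\uu]$. We work in the ring of Laurent polynomials, which has unique factorization and the automorphism $\Psi^*(z)=\overline{\Psi(1/\bar z)}$. Because $n\ge2\ell-1$, the sampled identities are polynomial identities:
\[
\Psi^*W+\Psi W^*=0,\qquad \Psi^*U+\Psi U^*+WW^*=0 .
\]
Let $\Pi$ be an irreducible factor of $\Psi$. If $\Pi\nmid\Psi^*$, the first identity gives $\Pi\mid W$. If $\Pi\mid\Psi^*$, the second gives $\Pi\mid WW^*$. In that case $(\Psi^*/\Pi)W=-(\Psi/\Pi)W^*$. Neither quotient is divisible by $\Pi$, since $\Psi$ and $\Psi^*$ have no repeated factor. So $\Pi\mid W$ again.

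Thus $\Psi\mid W$. The exponents of $\Psi$ already run from 0 to $\ell-1$ in each variable, so $W=c_k\Psi$ for a constant $c_k$. The first identity makes $c_k$ imaginary. Hence $w=c_k\f_*$ on the $k$th window, and connectedness makes all $c_k$ equal. As $w\perp i\f_*$, we get $w=0$. \hfill$\square$

\medskip
For $w\in\cG$, let $\phi(w)$ minimize $\|J\uu+Q(w)\|$ over $\uu\in\cN^\perp$, and put
\[
R(w)=J\phi(w)+Q(w),\qquad V(w)=\tfrac12\|R(w)\|^2 .
\]
The maps $\phi$ and $R$ are quadratic and $J^TR=0$. By Lemma~\ref{lem:quartic}, $V$ is a quartic form with $V(w)\ge c\|w\|^4$.

\subsection{The iteration in adapted coordinates}

Near the circle $\{e^{i\theta}\f_*\}$ we use the smooth coordinates
\[
\f=e^{i\theta}\big(\f_*+w+\phi(w)+s\big),\qquad w\in\cG,\quad s\in\cN^\perp,
\]
and write $|\cdot|$ for their norms. Here $w$ is the ghost component, and $|w|\le\err(\f)\le C(|w|+|s|)$. Let $e=|w|^4+|w||s|+|s|^2$. At $\theta=0$,
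\[
\Phi=R(w)+Js+O(|w|^3+e),\qquad D\Phi=J+DQ(w)+O(|w|^2+|s|).
\]
Since $J^TR=0$, the gradient $\gr=D\Phi^T\Phi$ equals $Hs+O(|w|^3+e)$, where $H=J^TJ$. For a unit vector $w'\in\cG$ we have $Jw'=0$, so
\[
\langle\gr,w'\rangle=\langle R(w),DQ(w)w'\rangle+O(e)=\langle\nabla V(w),w'\rangle+O(e).
\]
Phase invariance gives $\langle\gr,i\f\rangle=0$, so $\langle\gr,i\f_*\rangle=O((|w|+|s|)\|\gr\|)=O(e)$. The gradient step commutes with phase rotations, and therefore acts by
\begin{equation}\label{eq:step}
(\theta,w,s)\mapsto\big(\theta+O(e),\ \ w-\nabla V(w)+O(e),\ \ (I-H)s+O(|w|^3+e)\big).
\end{equation}

Let $(\theta_\tau,w_\tau,s_\tau)$ be the coordinates of $\f_\tau$, and put
\begin{gather*}
\omega_\tau=\theta_\tau-\theta_{\tau-1},\qquad v_\tau=w_\tau-w_{\tau-1},\qquad S_\tau=(s_\tau,s_{\tau-1}),\\
e_\tau=|w_\tau|^4+|v_\tau|^2+\omega_\tau^2+|w_\tau||S_\tau|+|S_\tau|^2 .
\end{gather*}
By Taylor's theorem, the coordinates of $\yy_\tau$ equal the linearly extrapolated coordinates up to $O(\omega_\tau^2+|v_\tau|^2+|S_\tau|^2)$. We insert this in \eqref{eq:step} and use $|w|^2|v|\le|w|^4+|v|^2$. As long as $\omega_\tau,w_\tau,v_\tau,S_\tau$ are small,
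\begin{equation}\label{eq:slow}
\omega_{\tau+1}=\beta_\tau\omega_\tau+O(e_\tau),\qquad
v_{\tau+1}=\beta_\tau v_\tau-\nabla V(w_\tau)+O(e_\tau),
\end{equation}
and $S_{\tau+1}=M_\tau S_\tau+O(|w_\tau|^3+e_\tau)$, where
\[
M_\tau(s,s')=\big((I-H)(s+\beta_\tau(s-s')),\ s\big).
\]

The matrices $M_\tau$ converge. The eigenvalues of the limit solve $z^2-2(1-\lambda)z+(1-\lambda)=0$, where $\lambda\in(0,1]$ is an eigenvalue of $H$ on $\cN^\perp$. They have modulus $\sqrt{1-\lambda}<1$. Hence $\|M_{\tau+j-1}\cdots M_\tau\|\le C\kappa_0^j$ for all $\tau,j$ and some $\kappa_0\in(0,1)$. Define
\[
\zeta_\tau=\sup_{j\ge0}\kappa_0^{-j}|M_{\tau+j-1}\cdots M_\tau S_\tau| .
\]
Then $|S_\tau|\le\zeta_\tau\le C|S_\tau|$ and $\zeta_{\tau+1}\le\kappa_0\zeta_\tau+C(|w_\tau|^3+e_\tau)$. In a small enough neighborhood the terms of $e_\tau$ that contain $S_\tau$ can be absorbed. So for some $\kappa<1$,
\begin{equation}\label{eq:fast}
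\zeta_{\tau+1}\le\kappa\zeta_\tau+C(|w_\tau|^3+|v_\tau|^2+\omega_\tau^2).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}}

Put $a=\alpha/3\in(1/2,1)$ and $N=\lfloor\delta/\epsilon\rfloor$. We choose a small constant $\delta$ in Step 1 and a large constant $D$ in Step 3. Then we take $\epsilon_0$ small in terms of both. The inductive bounds below keep the iterates in the region where \eqref{eq:slow} and \eqref{eq:fast} hold.

\paragraph{Step 1: the first $N$ iterations.} Let $W=|w_0|+\epsilon^{3/2}\le2\epsilon$. Initially $v_0=0$, $\omega_0=0$ and $\zeta_0\le C\epsilon$. Suppose that $\tau<N$ and that
\begin{equation}\label{eq:boot1}
|w_j|\le2W,\qquad |v_j|+|\omega_j|\le\epsilon^{15/8}\qquad(0\le j\le\tau).
\end{equation}
By \eqref{eq:fast}, $\zeta_j\le C(\epsilon\kappa^j+\epsilon^3)$ for $j\le\tau+1$. Hence $e_j\le C(\epsilon^2\kappa^j+\epsilon^{15/4})$ for $j\le\tau$. We also have $\beta_{j+1}\cdots\beta_\tau\le C((j+1)/(\tau+1))^\alpha$ and $N^2(W^3+\epsilon^{15/4})\le5\delta^2W$. Solving \eqref{eq:slow} therefore gives
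\[
|v_{\tau+1}|+|\omega_{\tau+1}|\le C\Big(\frac{\epsilon^2}{(\tau+1)^\alpha}+\frac{\delta^2W}{N}\Big).
\]
Summing these bounds gives $|w_{\tau+1}-w_0|\le C(\epsilon^2+\delta^2W)$. The constants do not depend on $\delta$, and $\epsilon^2\le\delta^2W$ for small $\epsilon$. So for small $\delta$ and $\epsilon$, \eqref{eq:boot1} holds up to time $N$, and
\[
|w_N-w_0|+N|v_N|+N|\omega_N|\le C\delta^2W,\qquad \zeta_N\le C\epsilon^3 .
\]
Fix $\delta$ so small that this implies
\begin{equation}\label{eq:start}
|w_N|\le N^{-1},\qquad |v_N|,\,|\omega_N|\le N^{-2},\qquad \zeta_N\le N^{-3},
\end{equation}
and also, whenever $|w_0|\ge\epsilon^{3/2}$,
\begin{equation}\label{eq:rest}
|w_N|\ge\tfrac12|w_0|,\qquad N|v_N|\le\tfrac{1-a}4|w_N| .
\end{equation}

\paragraph{Step 2: an almost monotone quantity.} For $j\ge N$ let $\rho_j=N^{a-1}j^{-a}$. Since $1/2<a<1$,
\begin{equation}\label{eq:rho}
\frac1j\le\rho_j\le\frac1N,\qquad j\rho_j^2\le\frac1N,\qquad
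\sum_{j\ge N}\rho_j^2\le\frac CN,\qquad \sum_{j\ge N}\frac1{j^3\rho_j^2}\le C .
\end{equation}
Let $D\ge1$ and suppose that
\begin{equation}\label{eq:boot2}
|w_j|\le D\rho_j,\qquad |v_j|\le D^2\rho_j^2,\qquad |\omega_j|\le2\rho_j^2\qquad(N\le j\le\tau).
\end{equation}
This holds for $\tau=N$ by \eqref{eq:start}. In Steps 2 and 3, only the constants in $O_D$ depend on $D$.

Since $\rho_{j+1}/\rho_j\ge1-1/N$, inequality \eqref{eq:fast} gives $\zeta_j=O_D(\rho_j^3)$. Hence $e_j=O_D(\rho_j^4)$. As $\beta_j=1-3a/j+O(j^{-2})$, we obtain
\begin{equation}\label{eq:acc}
v_{j+1}-v_j=-\frac{3a}jv_j-\nabla V(w_j)+O_D(\rho_j^4)=O_D(\rho_j^3).
\end{equation}
Define the energy
\[
E_j=\tfrac12|v_j|^2+\tfrac12\big(V(w_j)+V(w_{j-1})\big)=\tfrac12|v_j|^2+V(w_j)+O_D(\rho_j^5).
\]
Taylor expansion gives $V(w_{j+1})-V(w_{j-1})=\langle\nabla V(w_j),v_{j+1}+v_j\rangle+O_D(\rho_j^6)$. Homogeneity gives $\langle w,\nabla V(w)\rangle=4V(w)$. Together with \eqref{eq:acc} these yield
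\begin{align}
E_{j+1}-E_j&=-\frac{3a}j|v_j|^2+O_D(\rho_j^6),\nonumber\\
\langle w_{j+1},v_{j+1}\rangle-\langle w_j,v_j\rangle&=|v_j|^2-4V(w_j)-\frac{3a}j\langle w_j,v_j\rangle+O_D(\rho_j^5),\label{eq:virial}\\
|w_{j+1}|^2-|w_j|^2&=2\langle w_j,v_j\rangle+O_D(\rho_j^4).\nonumber
\end{align}
Now set
\[
\widetilde E_j=E_j+\frac aj\langle w_j,v_j\rangle+\frac{a(1-a)}{2j^2}|w_j|^2,\qquad I_j=\widetilde E_j/\rho_j^4 .
\]
The three identities give
\begin{align*}
\widetilde E_{j+1}-\widetilde E_j
&=-\frac{2a}j|v_j|^2-\frac{4a}jV(w_j)-\frac{4a^2}{j^2}\langle w_j,v_j\rangle-\frac{a(1-a)}{j^3}|w_j|^2+O_D(\rho_j^6)\\
&=-\frac{4a}j\widetilde E_j+\frac{a(1-a)(2a-1)}{j^3}|w_j|^2+O_D(\rho_j^6).
\end{align*}
Since $\rho_{j+1}^{-4}=\rho_j^{-4}(1+4a/j+O(j^{-2}))$, we conclude that for $N\le j\le\tau$,
\begin{equation}\label{eq:poho}
I_{j+1}-I_j=a(1-a)(2a-1)\frac{|w_j|^2}{j^3\rho_j^4}+O_D(\rho_j^2).
\end{equation}

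\paragraph{Step 3: the upper bound.} By \eqref{eq:start}, $I_N\le C$. Summing \eqref{eq:poho} and using \eqref{eq:rho} gives $I_{\tau+1}\le CD^2+O_D(1/N)$. For large $N$, \eqref{eq:acc} gives the crude bounds $|w_{\tau+1}|\le2D\rho_{\tau+1}$ and $|v_{\tau+1}|\le2D^2\rho_{\tau+1}^2$. These control the cross term in $\widetilde E_{\tau+1}$, so for large $N$,
\[
\tfrac12|v_{\tau+1}|^2+c|w_{\tau+1}|^4\le E_{\tau+1}\le CD^3\rho_{\tau+1}^4 .
\]
Fix $D$ so large that this implies the first two bounds of \eqref{eq:boot2} at time $\tau+1$. For the third, \eqref{eq:slow} and $\tau\rho_\tau^2\le1/N$ give
\[
|\omega_{\tau+1}|\le2\rho_\tau^2\Big(1-\frac{3a}\tau+O_D(\rho_\tau^2)\Big)\le2\rho_\tau^2\Big(1-\frac{2a}\tau\Big)\le2\rho_{\tau+1}^2 .
\]
So \eqref{eq:boot2} holds for all $\tau\ge N$, and there $\err(\f_\tau)\le C\rho_\tau$. For $\tau\le N$, Step 1 gives $\err(\f_\tau)\le C\epsilon$. This proves (i).

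\paragraph{Step 4: the lower bound.} Let $|w_0|\ge C_0\epsilon^{3/2}$ with $C_0\ge1$. By \eqref{eq:rest} and $E_N\ge0$,
\[
I_N\ge\frac{a(1-a)}4N^2|w_N|^2\ge cC_0^2\epsilon .
\]
The main term in \eqref{eq:poho} is nonnegative, and the errors sum to $O(\epsilon)$. For $C_0$ large we therefore have $\inf_{j\ge N}I_j>0$.

From now on $\f_0$ is fixed and constants may depend on it. As $j\to\infty$ we have $1/j=o(\rho_j)$. Hence $E_j\ge c\rho_j^4$ for large $j$, and the right side of \eqref{eq:virial} equals $2E_j-6V(w_j)+o(\rho_j^4)$. Sum \eqref{eq:virial} over $T\le j<2T$. The left side telescopes to $O(\rho_T^3)=o(T\rho_T^4)$, so
\[
\sum_{j=T}^{2T-1}V(w_j)\ge cT\rho_T^4
\]
for large $T$. In this range $V(w_j)\le C\rho_T^3|w_j|\le C\rho_T^3\err(\f_j)$, which proves (ii).

Finally, if $\|\f_0-\f_*\|\le r$, then $w_0$ differs by $O(r^2)$ from the projection of $\f_0-\f_*$ onto $\cG$. So the excluded starts have a projection of norm $O(r^{3/2})$, and they fill a fraction $O(r^{d/2})$ of the ball. \hfill$\square$

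\subsection{Proof of Corollary~\ref{cor:flat}}

Let $\mathcal X_0$ and $\mathcal X_1$ be the sets of pixel columns covered by the even and the odd scan rows. They intersect, by connectedness. Divide the image into horizontal bands of height 13. Each scan row covers six bands, so the number of bands is odd. The first band has width $|\mathcal X_0|$, the last has width $|\mathcal X_1|$, and all others have width $|\mathcal X_0\cup\mathcal X_1|$. The alternating sum of the widths is thus $|\mathcal X_0\cap\mathcal X_1|$.

A function $\gamma\in\mathcal W$ is determined by its free values on $\{0,\dots,12\}$, through $\gamma(25-y)=-\overline{\gamma(y)}$. Viewing $\gamma,\gamma'\in\mathcal W$ as images, we get
\[
\langle i\gamma,\gamma'\rangle=|\mathcal X_0\cap\mathcal X_1|\ \re\sum_{y=0}^{12}\overline{i\gamma(y)}\,\gamma'(y).
\]
This is a nondegenerate alternating form on the 26-dimensional space $\mathcal W$. Let $\cG_0$ be the ghost space of $\one$. The subspace $\mathcal W\cap\cG_0$ has dimension at least 23, so the form does not vanish on it. Choose $\gamma$ in this subspace with $i\gamma\not\perp\cG_0$, and let $\f_*=\one+it\gamma$ for small $t>0$.

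Each entry of $\A(i\gamma)$ is a real multiple of the same entry of $\A\one$. Hence $\sgn(\A\f_*)=\sgn(\A\one)$, and $J$ and $\cN$ do not depend on $t$. The space $\cG$, the coordinates, the derivatives of $\Phi$ and the form $V$ depend continuously on $t$. At $t=0$ the form $V$ is positive. So the constants in the proof of Theorem~\ref{thm:rate} are uniform for small $t$. The start $\one$ has error $O(t)$ and a ghost component of norm at least $ct$. Both parts of the theorem therefore apply. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: a flat curve.} We construct images $\f^{(t)}$, for small $t>0$, with
\begin{equation}\label{eq:curve}
ct\le\err(\f^{(t)})\le Ct,\qquad \cL(\f^{(t)})\le Ct^{4m}.
\end{equation}
In case (a), take $\f^{(t)}=\f_*+tw$ with $0\ne w\in\cG$.

In case (b), associate to $\f=\sum c_\nu e^{i\nu\cdot\rr}$ the exponential polynomial $F(z)=\sum c_\nu e^{-|\nu|^2/2}e^{\nu\cdot z}$ on $\C^2$. Then
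\[
\A\f(\xx,\xi)=e^{-|\xi|^2/2}F(\xi+i\xx).
\]
Let $\mathcal B(s)=\prod_{j=1}^m(1-s/s_j)$, where the $s_j$ are the roots of $1+s^{2m}$ in the upper half-plane. This is the Butterworth polynomial of filter design, with the variable rotated. It satisfies $|\mathcal B(s)|^2=1+s^{2m}$ for real $s$. Also $\mathcal B'(0)=-\sum\bar s_j\ne0$.

Let $\f^{(t)}$ correspond to $F_*(z)\,\mathcal B(te^{q\cdot z})$. It lies in $\cH_\Omega$ because $B+m|q|\le\Omega$. At $z=\xi+i\xx$ the number $e^{q\cdot z}=\pm e^{q\cdot\xi}$ is real, so
\[
0\le|\A\f^{(t)}|-\bb\le\tfrac12t^{2m}e^{2mq\cdot\xi}\,\bb .
\]
The right side has $L^2$ norm $Ct^{2m}$. The derivative $\mathcal B'(0)e^{q\cdot z}F_*$ at $t=0$ is not a constant multiple of $F_*$ when $\f_*\ne0$. This proves \eqref{eq:curve}.

\paragraph{Step 2: the null set in case (b).} Write $F^{\xx}(z)=F(z+2i\xx)$ for $\xx\in\Lambda/\Gamma$. We claim that almost every $\f_*\in\cH_B$ has two properties:
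\begin{enumerate}
\item[(I)] $\int e^{-|\xi|^2/2}|F_*(\xi+i\xx)|^{-1}d\xi<\infty$ for every $\xx$;
\item[(N)] the functions $F_*^{\xx}$ have no common zero in $\C^2$.
\end{enumerate}
Property (I) follows from Fubini's theorem applied to the constant coefficient $c_0$. Indeed, the integral of $|c_0+z|^{-1}$ over a fixed disc of values $c_0$ is bounded uniformly in $z\in\C$.

For (N), split $F_*$ into parts according to the character $\xx\mapsto e^{2i\nu\cdot\xx}$ of each frequency. By orthogonality of characters, a common zero of the $F_*^{\xx}$ is a zero of every part. If $B<|q|$, the part with trivial character is the constant $c_0$, which is almost never zero. If $B\ge|q|$, the frequencies $0$ and $\pm q/L$ occur in $\cH_B$ and have distinct characters. Fix all other coefficients. A common zero then forces the three remaining coefficients into the image of a holomorphic map $\C^2\to\C^3$, which is a null set.

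\paragraph{Step 3: a pointwise bound in case (b).} Assume (N). Let $\f\in\cH_\Omega$ have $\varepsilon:=\cL(\f)^{1/2}\le1$, so that $\|\f\|\le C$. We show that
\begin{equation}\label{eq:point}
\big|\,|\A\f|-\bb\,\big|\le C\varepsilon\,e^{-|\xi|^2/2+C|\xi|}.
\end{equation}
Exponential polynomials with frequencies in $\Gamma^*$ form a Laurent polynomial ring. By the Nullstellensatz, $\sum_{\xx}U_{\xx}F_*^{\xx}=1$ for some $U_{\xx}$ in this ring. The average $U$ of the translates $U_{\xx}^{-\xx}$ then satisfies $\sum_{\xx}U^{\xx}F_*^{\xx}=1$. With $\widetilde F(z)=\overline{F(\bar z)}$, define
\[
G=\sum_{\xx}U^{\xx}F^{\xx},\qquad \Theta=GF_*-F,\qquad \Delta_{\xx}=F^{\xx}\widetilde F-F_*^{\xx}\widetilde F_* .
\]
Direct expansion gives
\[
\widetilde F_*\Theta=\sum_{\xx}U^{\xx}(F\Delta_{\xx}-F^{\xx}\Delta_0),\qquad
F_*\widetilde F_*(G\widetilde G-1)=\Delta_0+\Theta\widetilde F+F\widetilde\Theta+\Theta\widetilde\Theta .
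\]

All these functions lie in fixed finite-dimensional spaces. On such spaces all norms are equivalent, and multiplication by a fixed nonzero exponential polynomial is bounded below. The function
\[
e^{-|\xi|^2}\Delta_{\xx}(\xi-i\xx)=|\A\f(\xx,\xi)|^2-\bb(\xx,\xi)^2
\]
has $L^1$ norm $O(\varepsilon)$. So the coefficients of $\Delta_{\xx}$ are $O(\varepsilon)$. By the two identities, so are those of $\Theta$ and of $G\widetilde G-1$.

Since $G^{\xx}=G$, we have $G\widetilde G=|G|^2$ at $z=\xi+i\xx$. At these points
\[
\big||F|-|F_*|\big|\le|\Theta|+|F_*|\,|G\widetilde G-1|,
\]
which proves \eqref{eq:point}. If $\varepsilon=0$, then $F=GF_*$ and $G\widetilde G=1$. Thus $G$ is a unit $c\,e^{\nu\cdot z}$ with $|c|^2e^{2\nu\cdot z}=1$, so it is a unimodular constant. This proves the uniqueness asserted in (b).

\paragraph{Step 4: approximate convexity.} For $X,Y\in\C$ and $b\ge0$, let $\chi=|X|-\re(X\,\overline{\sgn Y})$. Then
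\[
\mathcal D:=(|X|-b)^2-(|Y|-b)^2-2\re\big(\overline{(Y-b\sgn Y)}(X-Y)\big)=|X-Y|^2-2b\chi .
\]
We have $0\le\chi\le2|X-Y|$ and $2|Y|\chi\le|X-Y|^2$. Summing or integrating $\mathcal D\le|X-Y|^2$ over the measurements gives the descent inequality of \cite{awf},
\begin{equation}\label{eq:descent}
\cL(\yy-\nabla\cL(\yy))\le\cL(\yy)-\|\nabla\cL(\yy)\|^2 .
\end{equation}

For a lower bound, note that $-\mathcal D\le2(b-|Y|)\chi$. In particular $\mathcal D\ge0$ if $b=0$. Let $b>0$ and put $\sigma=\big||Y|-b\big|+|X-Y|$. If $|Y|\ge b/2$, then $\chi\le\sigma^2/b$ and $-\mathcal D\le2\sigma^3/b$. Otherwise $\sigma>b/2$, and $-\mathcal D\le4\big||Y|-b\big|\,|X-Y|\le\sigma^2\le2\sigma^3/b$.

Apply this to the entries $X$ of $\A\f$ and $Y$ of $\A\yy$, using $\sigma\le\big||X|-b\big|+2|X-Y|$. For $\cL(\f)\le1$ we obtain
\begin{equation}\label{eq:convex}
\cL(\yy)\le\cL(\f)+2\langle\nabla\cL(\yy),\yy-\f\rangle+C\big(\cL(\f)+\|\yy-\f\|^2\big)^{3/2}.
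\end{equation}
In case (a) the error term is a finite sum. In case (b), \eqref{eq:point} and the finite dimension of $\cH_\Omega$ give
\[
\sigma\le C\big(\cL(\f)^{1/2}+\|\yy-\f\|\big)e^{-|\xi|^2/2+C|\xi|},
\]
and (I) then bounds the integral of $\sigma^3/b$.

\paragraph{Step 5: the iterates move slowly.} Start at $\f_0=\f^{(t)}$. Let $\varepsilon=Ct^{2m}\le1/2$ be such that $\cL(\f_0)\le\varepsilon^2$.

In class 1, \eqref{eq:descent} gives $\sum_\tau\|\f_{\tau+1}-\f_\tau\|^2\le\varepsilon^2$. So the first $T$ steps have total length at most $C\sqrt T\,t^{2m}$.

In class 2, let $\cE_\tau=\cL(\f_\tau)+\|\f_\tau-\f_{\tau-1}\|^2$. If $\cE_\tau\le1$, adding \eqref{eq:descent} and \eqref{eq:convex} gives
\[
\cL(\f_{\tau+1})\le\cL(\f_\tau)+\|\yy_\tau-\f_\tau\|^2-\|\f_{\tau+1}-\f_\tau\|^2+C\cE_\tau^{3/2}.
\]
Since $0\le\beta_\tau\le1$, this implies $\cE_{\tau+1}\le\cE_\tau+C\cE_\tau^{3/2}$. By induction $\cE_\tau\le4\varepsilon^2$ for $\tau\le T$, provided that $T\varepsilon$ is below a fixed constant. The total length is then at most $CTt^{2m}$.

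In class 3, every iterate and every midpoint satisfies $\|\A\f\|^2=\|\bb\|^2+O(\varepsilon)$. The parallelogram identity gives
\[
\tfrac12\|\A(\f_{\tau+1}-\f_\tau)\|^2=\|\A\f_{\tau+1}\|^2+\|\A\f_\tau\|^2-2\Big\|\A\frac{\f_\tau+\f_{\tau+1}}2\Big\|^2=O(\varepsilon).
\]
Since $\A$ is injective, the total length is at most $CTt^m$.

In each class take $t=c_1T^{-\eta}$ with $c_1\in(0,1)$ small. The total length is then at most $Cc_1t$, and the condition on $T\varepsilon$ in class 2 holds. The function $\err$ is 1-Lipschitz. So \eqref{eq:curve} gives $\err(\f_0)\le\epsilon_0$ and $\err(\f_\tau)\ge ct/2$ for all $\tau\le T$, which concludes the proof. \hfill$\square$

\end{document}
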